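\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\pairs}{{\cX\times\cY}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\vs}{\mathrm{VS}}
\newcommand{\sscr}{r^{[2]}}
\newcommand{\gsscr}{gr^{[2]}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Greedy Bounds for Submodular Learning
and Covering with Response-Dependent Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the greedy algorithm for interactive submodular cover when the
price of an action is determined by its response. Sabato bounded the
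worst-case approximation factor of this algorithm, once for active learning
and once for general objectives. We derive both bounds from one observation
about an optimal decision tree, made at a deepest node whose gain per unit of
cost does not exceed the best greedy utility. The tree is never pruned,
reordered or extended. The bound for active learning is recovered exactly, and
the bound for general objectives is recovered with a better constant.
\end{abstract}

\begin{keyword}
Submodular cover, greedy algorithms, decision trees, response-dependent costs
\end{keyword}

\end{frontmatter}

\section{Introduction}

This note concerns the interactive covering problem of Guillory and Bilmes
\cite{GuilloryBi10}. An algorithm performs actions one at a time, and an
unknown state of the world dictates a response to each of them. The algorithm
must bring a submodular function of its observations up to a threshold, while
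spending as little as possible in the worst case. Active learning is a special
case, in which actions are label queries and the function measures how much
uncertainty has been removed. Often the price of an action becomes known only
with its response. A positive medical test, for example, may entail laboratory
work that a negative one does not \cite{SaettlerLaCi14}.

Sabato \cite{Sabato18} analyzed the greedy algorithm under such
response-dependent costs, and proved that the usual logarithmic approximation
factor degrades only by a certain ratio of costs. There are two theorems, with
different ratios: one for \emph{learning objectives} and one for general
objectives. Their proofs use six lemmas. For learning objectives, an optimal
algorithm is pruned of uninformative actions and then extended to impossible
states of the world. This bounds the first greedy step, and a reduction to
residual problems handles the later steps. For general objectives, the optimal
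algorithm is also reordered, the analysis branches on whether half of the
threshold is collected before the uninformative actions begin, and a separate
argument covers a small optimum.

We prove both theorems without these constructions. Of the six lemmas we keep
only the standard summation that produces the logarithm. The other five are
replaced by one short lemma, which selects a single node of the optimal
decision tree and applies submodularity once. Each theorem then takes a few
lines. For general objectives, the factor $2\min(\gsscr,r)$ of \cite{Sabato18}
improves to $\min(\gsscr+1,r)$, where $\gsscr,r\geq1$ are the cost ratios
defined in Section~\ref{sec:greedy}. The lower bounds of \cite{Sabato18} are
separate results, which we do not revisit.

Several ingredients come from earlier work. Confronting an optimal algorithm
with the least favorable responses is the method of \cite{GuilloryBi10}, who
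credit it to query learning \cite{Hanneke06}; see also \cite{YuanTa22}.
Saettler, Laber and Cicalese \cite{SaettlerLaCi14} used it with
response-dependent costs, for function evaluation with binary tests. From
\cite{Sabato18} we take the insights that only a final, inconsistent response
can exceed the optimal budget, and that an action with two possible responses
costs at least its second-smallest price in the worst case. The summation is
the classical one for greedy covering (e.g., \cite{Wolsey82}). Stopping at an
extremal node of an optimal tree is also a familiar device. It appears, for
instance, in Szyfelbein's recent simple analysis of a different algorithm with
fixed costs \cite{Szyfelbein26}. Our contribution is the particular choice of
node, which makes any special treatment of uninformative actions unnecessary.
We know of no earlier proof of the two theorems in full generality other than
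that of \cite{Sabato18}.

Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:greedy}
recalls the algorithm and the cost ratios. The two theorems are stated and
proved in Section~\ref{sec:bounds}, and Section~\ref{sec:conclusion} has
closing remarks.

\section{Definitions and Preliminaries}\label{sec:setting}

The setting is that of \cite{Sabato18}. Let $\cX$ and $\cY$ be finite sets of
actions and responses, with $|\cY|\geq2$, and let $\cH\subseteq\cY^\cX$ be a
non-empty set of possible states of the world. Each pair $(x,y)$ has a price
$\cost(x,y)\geq0$. For $S\subseteq\pairs$, write $\cost(S)$ for the total
price of its pairs, and
\[
\vs(S):=\{h\in\cH \mid h(x)=y \text{ for all } (x,y)\in S\}
\]
for its \emph{version space}. Call $S$ \emph{consistent} if
$\vs(S)\neq\emptyset$.

The objective is a function $f:2^\pairs\to[0,\infty)$ with a threshold $Q>0$.
Its marginal gains are $\delta_f(z\mid S):=f(S\cup\{z\})-f(S)$. It is
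\emph{monotone} if these are non-negative, and \emph{submodular} if they do
not increase when $S$ grows. The following is assumed throughout.

\begin{assumption}\label{as:f}
The objective $f$ is monotone and submodular, with $f(\emptyset)=0$. The
number $\eta>0$ is such that $f$ takes no value in $[Q-\eta,Q)$.
\end{assumption}

An interactive algorithm $\cA$ maps the set of pairs observed so far either to
an action $x$ or to a decision to stop. When the state is $h$, selecting $x$
adds $(x,h(x))$ to this set. We write $\cost(\cA)$ for the maximum over
$h\in\cH$ of the cost of the final set. $\OPT$ is the least value of
$\cost(\cA)$ among algorithms that, for every $h\in\cH$, stop at a set of
value at least $Q$. We assume that such an algorithm exists, since otherwise
$\OPT=\infty$ and there is nothing to prove.

\subsection{The optimal decision tree}

Fix an optimal algorithm. The sets of pairs that it observes during its runs
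on the states in $\cH$ are the \emph{nodes} of a finite tree with root
$\emptyset$. Each internal node is labeled by the action selected there. No
action repeats along a path, since the algorithm would then loop forever. By
induction on the depth, the run on $h$ visits a node $T$ exactly when
$h\in\vs(T)$. Let $\phi(x)$ be the second-smallest of the prices $\cost(x,y)$,
$y\in\cY$, counted with multiplicity. We use three properties of the tree.
\begin{itemize}
\item[(T1)] The children of a node $T$ with action $x$ are the sets
$T\cup\{(x,h(x))\}$ for $h\in\vs(T)$. In particular, an only child has the
same version space as its parent.
\item[(T2)] Every node $T$ has $\cost(T)\leq\OPT$, and every leaf $T$ has
$f(T)\geq Q$.
\item[(T3)] If a node $T$ with action $x$ has at least two children, then
$\cost(T)+\phi(x)\leq\OPT$.
\end{itemize}
The third follows from the second, because of any two distinct responses to
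$x$, one costs at least $\phi(x)$.

\section{The greedy algorithm for response-dependent costs}\label{sec:greedy}

For a consistent $S$, define the utility of an action, and the best available
utility, by
\begin{equation}\label{eq:uf}
u^f(x,S):=\min_{h\in\vs(S)}
\frac{\delta_{\min(f,Q)}((x,h(x))\mid S)}{\cost(x,h(x))},
\qquad
\lambda(S):=\max_{x\in\cX}u^f(x,S),
\end{equation}
where $a/0=\infty$ for $a>0$, and $0/0=0$.\footnote{The value given to $0/0$
is used only to show that the algorithm stops. With any other value, the same
proofs bound the cost of every initial segment of a run.} For $\alpha\geq1$,
an \emph{$\alpha$-approximate greedy algorithm} stops as soon as $f(S)\geq Q$,
and until then selects an action $x$ with $u^f(x,S)\geq\lambda(S)/\alpha$.

The guarantees involve three ratios: the \emph{cost ratio} $r$, the
\emph{second-smallest cost ratio} $\sscr$, and its \emph{global} version
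$\gsscr$. With $\phi_{\min}:=\min_x\phi(x)$, they are the smallest numbers in
$[1,\infty)$ such that for all $x\in\cX$ and $y,y'\in\cY$,
\[
\cost(x,y)\leq r\cdot\cost(x,y'),\quad
\cost(x,y)\leq \sscr\phi(x),\quad
\cost(x,y)\leq \gsscr\phi_{\min}.
\]
If no such number exists, the ratio is infinite, and a bound with an infinite
factor asserts nothing.

\section{Approximation bounds for the greedy algorithm}\label{sec:bounds}

The two theorems concern the following classes of objectives.

\begin{definition}[\cite{Sabato18}]
The objective $f$ is \emph{consistency-aware} if $f(S)\geq Q$ whenever
$\vs(S)=\emptyset$. It is a \emph{learning objective} if $f(S)=g(\vs(S))$ for
some $g$ that is non-increasing with respect to inclusion.
\end{definition}

A learning objective is consistency-aware, since
$g(\emptyset)\geq g(\vs(T))\geq Q$ for any leaf $T$.

From now on we replace $f$ by $\min(f,Q)$, so that $f\leq Q$. This changes
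neither the utilities nor the sets that reach the threshold, and it preserves
all the hypotheses on $f$. In particular, it preserves submodularity, because
the new marginal gain
$\min\{\delta_f(z\mid S),\max\{Q-f(S),0\}\}$ is non-increasing in $S$.

\subsection{The upper bound for learning objectives}

\begin{theorem}[{\cite[Theorem 4.3]{Sabato18}}]\label{thm:learning}
If $f$ is a learning objective that satisfies Assumption~\ref{as:f}, then
every $\alpha$-approximate greedy algorithm $\cA$ has
\[
\cost(\cA)\leq \sscr\cdot\alpha\,(\ln(Q/\eta)+1)\,\OPT.
\]
\end{theorem}

With fixed costs, such a bound comes from the inequality
$Q-f(S)\leq\lambda(S)\,\OPT$. The next lemma shows that when this inequality
fails, it can be repaired by paying for one more response. The lemma serves
both theorems.

\begin{lemma}\label{lem:node}
Let $f$ be consistency-aware, and let $S$ be consistent, with
$\lambda:=\lambda(S)<\infty$. Then either $Q-f(S)\leq\lambda\,\OPT$, or there
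are an internal node $T$, with action $x$, and a state
$h\in\cH\setminus\vs(T)$, such that
\begin{equation}\label{eq:node}
Q-f(S)\leq\lambda\,\big(\cost(T)+\cost(x,h(x))\big).
\end{equation}
If $f$ is a learning objective, then this node has at least two children.
\end{lemma}

\begin{proof}
Call a set $T\subseteq\pairs$ \emph{poor} if
\[
f(S\cup T)-f(S)\leq\lambda\,\cost(T).
\]
The root is poor. Let $T$ be a deepest poor node. If $T$ is a leaf, then (T2)
gives $Q-f(S)\leq\lambda\,\OPT$. Otherwise, let $x$ be its action, let $h$
attain the minimum that defines $u^f(x,S)$ in Eq.~\eqref{eq:uf}, and put
$z:=(x,h(x))$. By submodularity, and since $u^f(x,S)\leq\lambda$,
\[
\delta_f(z\mid S\cup T)\leq\delta_f(z\mid S)\leq\lambda\,\cost(z).
\]
Hence $T\cup\{z\}$ is poor, and so it is not a child of $T$. By (T1), no state
in $\vs(T)$ agrees with $h$ on $x$. Thus $h\notin\vs(T)$ and
$\vs(T\cup\{z\})=\emptyset$. Consistency-awareness now gives
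$f(S\cup T\cup\{z\})=Q$, so the statement that $T\cup\{z\}$ is poor is exactly
Eq.~\eqref{eq:node}.

Finally, let $f$ be a learning objective. If $T$ had an only child $T'$, then
(T1) would give $\vs(S\cup T')=\vs(S\cup T)$, hence $f(S\cup T')=f(S\cup T)$.
As $\cost(T')\geq\cost(T)$, the deeper node $T'$ would be poor, a
contradiction.
\end{proof}

What remains is the standard summation, which we include for completeness.

\begin{lemma}\label{lem:sum}
Let $0\leq B<\infty$. Suppose that $Q-f(S)\leq\lambda(S)B$ for every
consistent $S$ with $\lambda(S)<\infty$. Then every $\alpha$-approximate
greedy algorithm $\cA$ stops, and $\cost(\cA)\leq\alpha B(\ln(Q/\eta)+1)$.
\end{lemma}

\begin{proof}
Fix a state in $\cH$. While $f(S)<Q$, the hypothesis forces $\lambda(S)>0$, so
the selected action strictly increases $f$. The run therefore ends after some
number $m$ of steps. Let $S_t$ be the set observed after step $t$, let $c_t$
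be the price of that step, and put $d_t:=Q-f(S_t)$. Then $d_0=Q$ and
$d_{m-1}>\eta$. If $c_t>0$, the greedy rule gives
$\lambda(S_{t-1})\leq\alpha(d_{t-1}-d_t)/c_t$. Together with
$d_{t-1}\leq\lambda(S_{t-1})B$, this yields
\[
c_t\leq\alpha B\,(1-d_t/d_{t-1}),
\]
which also holds if $c_t=0$. Using $1-a\leq\ln(1/a)$ in all steps but the
last,
\[
\sum_{t=1}^m c_t
\leq\alpha B\Big(\sum_{t=1}^{m-1}\ln\frac{d_{t-1}}{d_t}+1\Big)
\leq\alpha B\,(\ln(Q/\eta)+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
In the second alternative of Lemma~\ref{lem:node}, the node $T$ has at least
two children, so by (T3),
\[
\cost(T)+\cost(x,h(x))\leq\sscr\big(\cost(T)+\phi(x)\big)\leq\sscr\,\OPT.
\]
Both alternatives therefore give $Q-f(S)\leq\lambda(S)\,\sscr\,\OPT$. Apply
Lemma~\ref{lem:sum} with $B=\sscr\,\OPT$.
\end{proof}

\subsection{The upper bound for general objectives}

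For a general objective, an action may add value even when its response is
already known, so the node in Lemma~\ref{lem:node} may have just one child.
This affects only how the last response is paid for.

\begin{theorem}\label{thm:general}
If $f$ is consistency-aware and satisfies Assumption~\ref{as:f}, then every
$\alpha$-approximate greedy algorithm $\cA$ has
\[
\cost(\cA)\leq\min(\gsscr+1,\,r)\cdot\alpha\,(\ln(Q/\eta)+1)\,\OPT.
\]
\end{theorem}

Since $\gsscr\geq1$, this implies \cite[Theorem 4.10]{Sabato18}, which has the
same hypotheses and the factor $2\min(\gsscr,r)$.

\begin{proof}
By Lemmas~\ref{lem:node} and~\ref{lem:sum}, it suffices to bound the total
price in Eq.~\eqref{eq:node} both by $r\,\OPT$ and by $(\gsscr+1)\,\OPT$.
First, $T$ has a child $T\cup\{(x,y)\}$, so by (T2),
\[
\cost(T)+\cost(x,h(x))\leq r\big(\cost(T)+\cost(x,y)\big)\leq r\,\OPT.
\]
Second, $h$ lies in the version space of the root but not in that of $T$. By
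(T1), some ancestor of $T$ has at least two children, and then (T3) gives
$\phi_{\min}\leq\OPT$. Hence
\[
\cost(T)+\cost(x,h(x))\leq\OPT+\gsscr\phi_{\min}\leq(\gsscr+1)\,\OPT.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Both upper bounds of \cite{Sabato18} follow by inspecting a deepest poor node
of an optimal decision tree. The argument also shows why two different ratios
appear. For a learning objective, the tree branches at this very node, so the
extra response is compared with the second-smallest price of the same action,
and the ratio is $\sscr$. For a general objective, the tree is only known to
branch at an ancestor, so the comparison is with another action, and the ratio
is $\gsscr$.

\end{document}
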